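\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\A}{\bs{A}}
\newcommand{\B}{\bs{B}}
\newcommand{\C}{\bs{C}}
\newcommand{\D}{\bs{D}}
\newcommand{\G}{\bs{G}}
\newcommand{\bP}{\bs{P}}
\newcommand{\Q}{\bs{Q}}
\newcommand{\T}{\bs{T}}
\newcommand{\U}{\bs{U}}
\newcommand{\V}{\bs{V}}
\newcommand{\ba}{\bs{a}}
\newcommand{\bb}{\bs{b}}
\newcommand{\g}{\bs{g}}
\newcommand{\x}{\bs{x}}
\newcommand{\z}{\bs{z}}
\newcommand{\Sig}{\bs{\Sigma}}
\newcommand{\bth}{\bs{\theta}}
\newcommand{\hth}{\widehat{\bs{\theta}}}
\newcommand{\hTh}{\widehat{\bs{\Theta}}}
\newcommand{\hB}{\widehat{\B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{{\rm E}}
\newcommand{\vc}{{\rm vec}}

\title{A short proof of asymptotic normality for\\
reduced-rank integrative survival analysis}
\author{Claude}
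\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Molstad and Patra on the limiting
distribution of the rank-constrained maximum partial likelihood estimator for
several Cox models. The rank constraint is handled by exact matrix identities.
One shows that the estimation error nearly lies in a fixed linear space, and
two others show that the score at the estimator is nearly orthogonal to that
space. These facts determine the limit. No factorization is estimated, and no
local coordinates, tangent cones, or general theorems on constrained estimators
are used. We also prove the one property of the partial likelihood that the
argument needs, assuming only two moments of the predictors.\bigskip\\
\textbf{Keywords:} Asymptotic normality, Cox model, integrative survival
analysis, pseudoinverse, reduced-rank regression.
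\end{abstract}

\section{Introduction}
A survival study of a single cancer type often records too few failures to
estimate many regression coefficients well. When the same predictors are
measured in several independent studies, one may pool information by supposing
that they act through a few common linear combinations. \citet{MP} developed
this idea for the Cox model. Their main theorem gives the limiting distribution
of the resulting estimator, and so measures what is gained by pooling.

In their model there are $J$ populations. A subject from the $j$th, with
predictors $\x\in\mathbb{R}^p$, has hazard
\begin{equation}\label{eq:model}
h_{*(j)}(t\mid\x)=h_{*(j)0}(t)\exp(\x^\top\bb_{*(j)}),
\qquad j\in[J]=\{1,\dots,J\},
\end{equation}
and the matrix $\B_*=(\bb_{*(1)},\dots,\bb_{*(J)})$ has rank $r_*$. The
estimator maximizes the partial likelihood subject to this bound on the rank.
It has no closed form, the feasible set is not convex, and the factors in
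$\B_*=\U\V^\top$ are not identified. Existing arguments meet these obstacles by
constructing coordinates on the feasible set or by approximating it with a
cone.

In this article we show that neither device is needed. We use two elementary
facts about a matrix $\B$: it equals $\B\B^+\B$, and its rank cannot increase
along the straight lines $(I+s\A)\B$ and $\B(I+s\C)$. Applied to the estimator,
they reduce the theorem to a linear equation. Section~\ref{sec:method} defines
the estimator and reviews earlier proofs, and Section~\ref{sec:asymp} states
the results. Appendix~\ref{app:main} proves the theorems, and
Appendix~\ref{app:cox} proves the single lemma on which they rest.

We keep the notation of \citet{MP}. The $j$th sample has $n_{(j)}$ subjects,
and $n=\sum_j n_{(j)}$. Its $i$th subject has survival time $t_{(j)i}$ and
censoring time $c_{(j)i}$. The data are the predictors $\x_{(j)i}$, the times
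$y_{(j)i}=\min(t_{(j)i},c_{(j)i})$, and the indicators
$\delta_{(j)i}=\mathbf{1}(t_{(j)i}\le c_{(j)i})$. The symbols $\A^+$,
$\vc(\A)$ and $\otimes$ stand for the Moore--Penrose inverse, column stacking
and the Kronecker product. We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the
Euclidean and Frobenius norms, and $\preceq$ for the semidefinite order.

\section{Methodology}\label{sec:method}
\subsection{Estimation criterion}
For $\B=(\bb_{(1)},\dots,\bb_{(J)})$, the partial log-likelihood is
$\cL(\B)=\sum_{j}\ell_{(j)}(\bb_{(j)})$, where
\[
\ell_{(j)}(\bb)=\sum_{i=1}^{n_{(j)}}\delta_{(j)i}\Big[\x_{(j)i}^\top\bb
-\log\sum_{k:\,y_{(j)k}\ge y_{(j)i}}\exp(\x_{(j)k}^\top\bb)\Big].
\]
Given a constant $M$, let $\hB$ be any measurable maximizer of $\cL$ over the
compact set
\[
\{\B\in\mathbb{R}^{p\times J}:\ {\rm rank}(\B)\le r_*,\ \|\B\|_F\le M\}.
\]
This is the estimator that \citet{MP} call $\hB_{r_*}$. It need not be unique.

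\subsection{Related methods and proofs}
The proof of \citet{MP}, as they outline it, has four stages. They fix an
identifiable factorization, prove that its components are estimated
consistently, obtain a normal limit for a function of those components, and
then pass to an arbitrary factorization. \citet{Bura} take a similar route for
reduced-rank generalized linear models. They apply an M-estimation theorem in a
local chart, map the result back, and check that the chart and the redundant
parametrization have the same tangent space. \citet{Xie} uses another chart,
and \citet{Bastani} uses Riemannian geometry. The form of the limiting
covariance is familiar from the theory of overparametrized models
\citep{Shapiro}. Our proof has no counterpart to these changes of parameter.

The shortest alternative known to us uses the theory of \citet{Chernoff} and
\citet{Geyer}. Written out, it must show that limits of rescaled feasible
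points are tangent vectors, that every tangent vector is such a limit, and that
maximizers of random functions over these varying sets converge in
distribution. We obtain the first statement from a one-line identity, and
replace the other two by differentiation along straight lines. In solving
first-order conditions we are closest to \citet{AS}. Their method, however,
requires independent smooth equations for the constraint and a vector of
Lagrange multipliers, and we use neither.

The individual tools are known. The concavity argument in Step~1 of our proof
is that of \citet[Lemma~2]{HP}. The quadratic bound behind Step~2 appears in
low-rank matrix recovery \citep{Wei}, and the stationarity equations in Step~3
are standard in low-rank optimization \citep[e.g.,][]{SU}.
Appendix~\ref{app:cox} uses the martingale form of the score from \citet{AG},
its approximation by an independent sum as in \citet{LW}, and the Hessian
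comparison of \citet[Lemma~3.2]{Huang}. We derive each of these where it is
used. Our contribution is to combine them into a complete proof that avoids the
constructions above.

\section{Asymptotic properties}\label{sec:asymp}
Let $p$ and $J$ be fixed and let $n\to\infty$. For a generic observation
$(y,\delta,\x)$ from population $j$, put
$w(t)=\mathbf{1}(y\ge t)\exp(\x^\top\bb_{*(j)})$. The usual Cox information
matrix is
\[
\D_{*(j)}=\E\big[\delta\{\x-\bs{\mu}(y)\}\{\x-\bs{\mu}(y)\}^\top\big],
\qquad \bs{\mu}(t)=\E\{w(t)\x\}/\E\{w(t)\},
\]
with the convention $0/0=0$. We assume the following.
\begin{itemize}
\item[(C1)] ${\rm rank}(\B_*)=r_*$ with $1\le r_*\le\min(p,J)$,
$\|\B_*\|_F<M$, and $n_{(j)}/n\to\kappa_{(j)}>0$ for each $j$.
\item[(C2)] The $J$ samples are independent. Within each, the subjects are
independent and identically distributed, \eqref{eq:model} holds, and the
survival and censoring times are independent given the predictors.
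\item[(C3)] For each $j$, $\E\|\x_{(j)1}\|_2^2<\infty$ and $\D_{*(j)}$ is
positive definite.
\end{itemize}
The omitted case $r_*=0$ is trivial, since then $\hB=\B_*=0$.

\citet{MP} list their assumptions (A1)--(A7) in a web appendix that we have not
been able to consult, so we cannot compare the lists item by item. Their main
text describes them as (C1) together with the standard conditions for
asymptotic normality in each Cox model. Conditions (C2) and (C3) are the
standard conditions for random sampling, without the customary requirements of
bounded predictors and a finite end of follow-up. Moreover, they enter only
through Lemma~\ref{lem:cox} below. The remark closing Appendix~\ref{app:cox}
shows that they can be replaced by any conditions giving the usual quadratic
expansion of the partial log-likelihood, as in \citet{HP}.

\begin{theorem}[\citealp{MP}, Theorem 1]\label{thm:main}
Assume (C1)--(C3). Take any factorization $\B_*=\U\V^\top$ with
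$\U\in\mathbb{R}^{p\times r_*}$ and $\V\in\mathbb{R}^{J\times r_*}$, and set
\[
\T=[\V\otimes I_p,\ I_J\otimes\U],\quad
\D_*={\rm BlockDiag}\big[\{\kappa_{(j)}\D_{*(j)}\}_{j=1}^J\big],\quad
\Sig=\T(\T^\top\D_*\T)^+\T^\top.
\]
Then $\sqrt{n}\,\vc(\hB-\B_*)\xrightarrow{d}{\rm N}_{Jp}(0,\Sig)$.
\end{theorem}

The proof starts from the fact that the score is asymptotically linear near
$\B_*$. This fact is classical in kind and does not involve the rank. For
$\bs{\Theta}\in\mathbb{R}^{p\times J}$ and $\bth=\vc(\bs{\Theta})$, define
\[
F_n(\bth)=\cL(\B_*+n^{-1/2}\bs{\Theta})-\cL(\B_*),\qquad \z_n=\nabla F_n(0).
\]

\begin{lemma}\label{lem:cox}
The function $F_n$ is concave. Under (C1)--(C3),
$\z_n\xrightarrow{d}{\rm N}_{Jp}(0,\D_*)$ and, for every $\rho>0$,
\[
\epsilon_n(\rho):=\sup_{\|\bth\|_2\le\rho}
\|\nabla F_n(\bth)-\z_n+\D_*\bth\|_2=o_P(1).
\]
\end{lemma}

We show that the rescaled error $\hth$ is within $o_P(1)$ of the column space
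of $\T$, and that the score $\nabla F_n(\hth)=\z_n-\D_*\hth+o_P(1)$ is within
$o_P(1)$ of its orthogonal complement. Solving gives
$\hth=\Sig\z_n+o_P(1)$.

The same calculation yields the efficiency comparison. Let $\bar{\B}$ be the
unconstrained maximizer of $\cL$, whose columns are the $J$ separate Cox
estimators.

\begin{theorem}[cf.\ \citealp{MP}, Theorem 2]\label{thm:eff}
Under (C1)--(C3),
$\sqrt{n}\,\vc(\bar{\B}-\B_*)\xrightarrow{d}{\rm N}_{Jp}(0,\D_*^{-1})$ and
$\Sig\preceq\D_*^{-1}$.
\end{theorem}

Taking diagonal blocks gives their column-by-column comparison. The first
assertion also confirms that our $\D_{*(j)}$ is theirs, since each is the
inverse of the asymptotic covariance of the $j$th separate estimator.

\section{Discussion}
The proof uses global optimality only through the inequality
$\cL(\hB)\ge\cL(\B_*)$. Theorem~\ref{thm:main} therefore holds for any local
maximizer over the feasible set that satisfies this inequality with probability
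tending to one. Correct specification of the rank is what keeps $\hB^+$ bounded
in probability. Like the original theorem, our result does not cover an
overspecified rank, a growing $p$, or the sparsity constraint used in practice.

\appendix
\section{Proofs of Theorems \ref{thm:main} and \ref{thm:eff}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Define the $p\times J$ matrices $\hTh=\sqrt{n}(\hB-\B_*)$ and
$\G=n^{-1/2}\nabla\cL(\hB)$. Put $\hth=\vc(\hTh)$ and
$\g=\vc(\G)=\nabla F_n(\hth)$.

\medskip\noindent\emph{Step 1: the rate.}
Let $\lambda>0$ be the smallest eigenvalue of $\D_*$. Since $\B_*$ is feasible,
$F_n(\hth)\ge0=F_n(0)$. If $\|\hth\|_2>\rho$, then at
$\bth=\rho\hth/\|\hth\|_2$ concavity gives
\[
0\le F_n(\bth)=\int_0^1\bth^\top\nabla F_n(s\bth)\,ds
\le\rho\{\|\z_n\|_2+\epsilon_n(\rho)-\lambda\rho/2\}.
\]
Thus $\Pr(\|\hth\|_2>\rho)\le
\Pr\{\|\z_n\|_2+\epsilon_n(\rho)\ge\lambda\rho/2\}$. Letting $n\to\infty$ and
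then $\rho\to\infty$ shows that $\hth=O_P(1)$. Hence $\hB\to\B_*$ in
probability and, by Lemma~\ref{lem:cox},
\begin{equation}\label{eq:linear}
\g=\z_n-\D_*\hth+o_P(1)=O_P(1).
\end{equation}

\medskip\noindent\emph{Step 2: the error.}
Let $\bP=I_p-\U\U^+$ and $\Q=I_J-\V\V^+$, so that $\bP\B_*=0$ and $\B_*\Q=0$.
Multiplying $\hB=\hB\hB^+\hB$ by $\bP$ on the left and $\Q$ on the right gives
\[
\bP\hTh\Q=n^{-1/2}\,\bP\hTh\hB^+\hTh\Q.
\]
The matrix $\hB$ has rank at most $r_*$, and its $r_*$th singular value
converges in probability to that of $\B_*$, which is positive. So
$\hB^+=O_P(1)$ and $\bP\hTh\Q=o_P(1)$. The remaining part of $\hTh$ is
\[
\hTh-\bP\hTh\Q=\{\bP\hTh(\V^+)^\top\}\V^\top+\U\{\U^+\hTh\}.
\]
Since $\vc(\A\V^\top+\U\C)=(\V\otimes I_p)\vc(\A)+(I_J\otimes\U)\vc(\C)$, there
is a random vector $\ba_n$ with
\begin{equation}\label{eq:error}
\hth=\T\ba_n+o_P(1).
\end{equation}

\medskip\noindent\emph{Step 3: the score.}
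With probability tending to one, $\|\hB\|_F<M$. On this event, for any square
matrices $\A$ and $\C$ of orders $p$ and $J$, both $(I_p+s\A)\hB$ and
$\hB(I_J+s\C)$ are feasible for all small $|s|$. The derivative of $\cL$ along
each line vanishes at $s=0$. As $\A$ and $\C$ are arbitrary,
\[
\G\hB^\top=0\qquad\text{and}\qquad\hB^\top\G=0.
\]
Because $\G=O_P(1)$ and $\hB=\U\V^\top+o_P(1)$, both $\G\V\U^\top$ and
$\V\U^\top\G$ are $o_P(1)$. The matrices $\U$ and $\V$ have full column rank,
so
\begin{equation}\label{eq:score}
\T^\top\g=\begin{pmatrix}\vc(\G\V)\\ \vc(\U^\top\G)\end{pmatrix}=o_P(1).
\end{equation}

\medskip\noindent\emph{Step 4: the limit.}
The matrix $\D_*^{1/2}\Sig\D_*^{1/2}$ is the orthogonal projection onto the
column space of $\D_*^{1/2}\T$. Hence $\Sig\D_*\T=\T$ and
$\Sig\D_*\Sig=\Sig$. Using \eqref{eq:error}, \eqref{eq:linear} and
\eqref{eq:score} in turn,
\[
\hth=\Sig\D_*\hth+o_P(1)=\Sig(\z_n-\g)+o_P(1)=\Sig\z_n+o_P(1)
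\xrightarrow{d}{\rm N}_{Jp}(0,\Sig).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eff}]
By the argument of Step~1, $F_n$ is negative outside the ball of radius $\rho$
whenever $\|\z_n\|_2+\epsilon_n(\rho)<\lambda\rho/2$. So $\bar{\B}$ exists with
probability tending to one, and its rescaled error satisfies \eqref{eq:linear}
with $\g=0$. This gives the limit. The inequality holds because the orthogonal
projection $\D_*^{1/2}\Sig\D_*^{1/2}$ is at most $I_{Jp}$.
\end{proof}

\section{Proof of Lemma \ref{lem:cox}}\label{app:cox}
Fix a population $j$ and drop its index from the data and from $\ell_{(j)}$ and
$\bb_{*(j)}$. Regard its $m=n_{(j)}$ subjects as the first $m$ of an infinite
independent sequence. Put
\[
N_i(t)=\delta_i\mathbf{1}(y_i\le t),\quad
w_i(t)=\mathbf{1}(y_i\ge t)\exp(\x_i^\top\bb_*),\quad
d\Lambda=h_{*(j)0}(t)\,dt,\quad
d\widetilde N_i=dN_i-w_i\,d\Lambda.
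\]
Integrals are over $[0,\infty)$. Under (C2) the $\widetilde N_i$ are orthogonal
martingales for the filtration generated by the predictors and the observed
history. We use the two basic formulas for such martingales
\citep[Chapters 1 and 2]{FH}: for predictable processes $\phi_i$,
\begin{equation}\label{eq:mart}
\E\int|\phi_i|\,dN_i=\E\int|\phi_i|w_i\,d\Lambda,\qquad
\E\Big(\sum_i\int\phi_i\,d\widetilde N_i\Big)^2
=\E\sum_i\int\phi_i^2w_i\,d\Lambda.
\end{equation}
The second holds when its right side is finite, and the stochastic integrals
then have mean zero.

Fix $\ba\in\mathbb{R}^p$ and let $\xi_i=\ba^\top\x_i$. Let $\widehat\mu(t)$ and
$\widehat v(t)$ be the mean and variance of $\xi_1,\dots,\xi_m$ under weights
proportional to the $w_i(t)$, both taken as zero if no subject is at risk.
These processes are predictable. Differentiating $\ell$ and using
$\sum_iw_i(\xi_i-\widehat\mu)=0$, we find
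\begin{equation}\label{eq:derivs}
\ba^\top\nabla\ell(\bb_*)=\sum_i\int(\xi_i-\widehat\mu)\,d\widetilde N_i,
\qquad
-\ba^\top\nabla^2\ell(\bb_*)\ba=\sum_i\int\widehat v\,dN_i.
\end{equation}
The second formula holds at every $\bb$ if the weights are computed at $\bb$.
Hence $\ell$ is concave, and so is $F_n$.

\medskip\noindent\emph{At the true parameter.}
By \eqref{eq:mart},
$\int\E\{w_1(1+\xi_1^2)\}\,d\Lambda=\E\{\delta_1(1+\xi_1^2)\}<\infty$. So the
functions
\[
\omega=\E(w_1),\qquad \mu=\E(w_1\xi_1)/\omega,\qquad
v=\E\{w_1(\xi_1-\mu)^2\}/\omega
\]
are defined for $\Lambda$-almost every $t$; we set them to zero elsewhere.
Again by \eqref{eq:mart},
\[
\gamma:=\ba^\top\D_{*(j)}\ba=\int\omega v\,d\Lambda
\le\E(\delta_1\xi_1^2)<\infty.
\]
Let $\bar w=m^{-1}\sum_iw_i$. Integrating the decomposition
$m^{-1}\sum_iw_i(\xi_i-\mu)^2=\bar w\widehat v+\bar w(\widehat\mu-\mu)^2$ gives
\begin{equation}\label{eq:pyth}
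\gamma=\E\int\bar w\widehat v\,d\Lambda
+\E\int\bar w(\widehat\mu-\mu)^2\,d\Lambda.
\end{equation}
By the strong law at each fixed $t$, the nonnegative functions
$\bar w\widehat v$ and $\bar wv$ both converge to $\omega v$ almost everywhere
for the product measure $\Pr\times\Lambda$. Their integrals are at most
$\gamma$, which is the integral of the limit. Scheff\'e's lemma states that if
$0\le f_m\to f$ almost everywhere and $\int f_m\le\int f<\infty$, then
$\int|f_m-f|\le2\int(f-f_m)_+\to0$. Thus both functions converge to $\omega v$
in $L^1$, and with \eqref{eq:pyth} we get
\[
\E\int\bar w(\widehat\mu-\mu)^2\,d\Lambda\to0,\qquad
\E\int\bar w\,|\widehat v-v|\,d\Lambda\to0.
\]
By \eqref{eq:mart}, replacing $\widehat\mu$ by $\mu$ and $\widehat v$ by $v$
therefore changes the two sums in \eqref{eq:derivs} by $o_P(\sqrt m)$ and
$o_P(m)$, respectively. The new sums have independent, identically distributed
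terms. Those of the first have mean zero and variance $\gamma$, and those of
the second have mean $\gamma$. Consequently
\begin{equation}\label{eq:limits}
m^{-1/2}\ba^\top\nabla\ell(\bb_*)\xrightarrow{d}{\rm N}(0,\gamma),\qquad
-m^{-1}\ba^\top\nabla^2\ell(\bb_*)\ba\xrightarrow{P}\gamma.
\end{equation}

\medskip\noindent\emph{Near the true parameter.}
Let $\eta=\rho\,m^{-1/2}\max_{i\le m}\|\x_i\|_2$. Then $\eta=o_P(1)$, because
(C3) gives $m\Pr(\|\x_1\|_2^2>cm)\to0$ for each $c>0$. Moving from $\bb_*$ to
any $\bb$ with $\|\bb-\bb_*\|_2\le\rho/\sqrt m$ multiplies each normalized
weight $\pi_i=w_i/\sum_kw_k$ by a factor in $[e^{-2\eta},e^{2\eta}]$. The same
is then true of $\widehat v=\min_u\sum_i\pi_i(\xi_i-u)^2$. So the second limit
in \eqref{eq:limits} holds uniformly over such $\bb$.

Since $\ba$ is arbitrary, the Cram\'er--Wold device and polarization turn these
limits into their vector and matrix forms. The samples are independent and
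$n_{(j)}/n\to\kappa_{(j)}$, so $\z_n\xrightarrow{d}{\rm N}_{Jp}(0,\D_*)$ and
$\sup_{\|\bth\|_2\le\rho}\|\nabla^2F_n(\bth)+\D_*\|_F=o_P(1)$. Integrating the
Hessian from $0$ to $\bth$ gives $\epsilon_n(\rho)=o_P(1)$. \qed

\medskip\noindent\textbf{Remark (other sampling assumptions).}
In place of (C2) and (C3), suppose only that $\D_*$ is positive definite and
that, for some random vectors $\z_n\xrightarrow{d}{\rm N}_{Jp}(0,\D_*)$,
\[
F_n(\bth)=\z_n^\top\bth-\tfrac12\bth^\top\D_*\bth+o_P(1)
\qquad\text{for each fixed }\bth.
\]
Every subsequence then has a further subsequence along which, almost surely,
the convex functions $\z_n^\top\bth-F_n(\bth)$ converge to
$\frac12\bth^\top\D_*\bth$ at all rational $\bth$. If differentiable convex
functions on Euclidean space converge on a dense set to a differentiable convex
function, their gradients converge uniformly on compact sets
\citep[Theorems 10.8 and 25.7]{Rock}. Hence $\epsilon_n(\rho)=o_P(1)$, and
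Appendix~\ref{app:main} applies unchanged.

\end{document}
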